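# The Dimension Reduction Principle in the Supremum Norm When the Design Density Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regression function $g(x)=E(Y\mid X=x)$, where $X$ has a density bounded away from zero and infinity on a cube in $\mathbb R^p$, and the errors have an exponential moment. Suppose that $g$ has $k$ bounded derivatives, with $k$ a positive integer, and lies in a given translation invariant linear model of dimension $d<p$. When the design density is known, Stone's rate $(\log n/n)^{k/(2k+d)}$ is achievable in the supremum norm on an interior cube. We show that, when the density is unknown, this rate is achievable in every such model if and only if $2k\ge d$. For $2k<d$, the best exponent valid for all these models is $k/(2k+d^*)$, where $d^*=\min\{p,\ d+(d^2-4k^2)/(2k)\}$. The loss occurs with normal errors and with densities arbitrarily close to uniform. A polynomial loss also occurs, whenever $2k<d$, for solutions of the wave equation in $d$ space variables.

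**Keywords.** Dimension reduction principle; design adaptivity; partly linear models; uniform convergence; minimax lower bounds.

## 1 Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^p\times\mathbb R$ with regression function $g$. Many structural models confine $g$ to a linear space that is invariant under shifts of the covariates. The partly linear model
$$g(z,x)=\beta z+\phi(x),\qquad z\in\mathbb R,\ x\in\mathbb R^d, \tag{1.1}$$
is of this kind. So are additive, interaction and varying coefficient models, and models defined by linear differential equations with constant coefficients.

The dimension reduction principle of Stone [20] predicts that a model of dimension $d$ can be estimated as accurately as a function of $d$ variables. For $k$ bounded derivatives, the target rates are $n^{-k/(2k+d)}$ in $L_2$ and $(\log n/n)^{k/(2k+d)}$ in $L_\infty$ (Stone [19]). Truong [22] obtained both rates for $\phi$ in (1.1) and presented them as partial support for the principle. His theorems assume $2k>d$. He stresses that they need no differentiability of the design density, as is also true in unrestricted regression (Stone [19], Fan [9]).

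The $L_2$ principle is well understood; see Stone [20, 21] and, for differential constraints, Doumèche et al. [8] and Doumèche [7]. In $L_\infty$, Goldenshluger and Lepski [10] treated additive multi-index models, and Juditsky, Lepski and Tsybakov [13] found slower rates for nonlinear compositions. Both papers work in white noise, where there is no design. For random designs, Belloni et al. [1] and Chen and Christensen [4] obtained optimal uniform rates for series estimates whose projections are bounded in $L_\infty$. An unknown rough design is known to affect rates for semiparametric functionals and treatment contrasts (Robins and Ritov [15], Robins et al. [16], Hou and Li [12]). We know of no earlier result in which it changes the optimal exponent for the regression function itself in a translation invariant linear model.

This paper determines how far the $L_\infty$ principle extends. We work with integer $k$, with densities bounded above and below, and on an interior cube. With a known design, the principle holds in every translation invariant linear model. With an unknown design, it holds in all such models of dimension $d<p$ exactly when $2k\ge d$. Thus Truong's condition, with the boundary case added, is the sharp condition for the principle as a whole.

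Below this threshold we find the exact worst-case exponent. The benefit of the structure can disappear entirely. For $k=1$ there is a model of dimension 10 in 58 variables whose exponent is $1/12$ if the design is known. If the design is only known to be within one percent of uniform, the exponent is $1/60$, the same as for unrestricted regression in 58 variables.

Section 2 defines the models and the estimate. The theorems are stated in Section 3 and proved in Section 4.

## 2 Method

Throughout, $k,d,p$ are positive integers with $d\le p$. Write $Q_a=[-a,a]^p$. The design lives on $C=Q_{1/2}$. We fix $0<\rho\le1/30$ and estimate $g$ on $C_0=Q_{1/2-14\rho}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $C$, while $|\cdot|$ is the Euclidean norm and $H^r$ is the $L_2$ Sobolev space of order $r$. The letter $c$ stands for positive constants that may change from line to line.

A *model* is a linear space $\mathcal M$ of continuous functions on $\mathbb R^p$ that is closed under translations and locally uniform limits. In particular, it is closed under convolution with smooth functions of compact support. We measure its size by approximation in $L_2$.

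**Definition.** A model has *dimension at most $d$* if for each integer $r\ge1$ there is a $c$ with the following property. For every $N\ge1$, some subspace $W\subset L_2(Q_\rho)$ of dimension at most $cN^d$ satisfies
$$\inf_{w\in W}\|g-w\|_{L_2(Q_\rho)}\le cN^{-r}\|g\|_{H^r(Q_{2\rho})},\qquad g\in\mathcal M\cap C^\infty. \tag{2.1}$$

**Example 1.** Suppose $\mathcal M$ lies in the closed span of products of a function of some $d$ coordinates with a polynomial of degree at most $b$. This covers partly linear, additive, interaction and varying coefficient models. In the tensor Legendre expansion on $Q_\rho$, only multi-indices with at most $d$ entries above $b$ can occur. There are $O(N^d)$ of these with degree at most $N$, so Jackson's theorem gives (2.1).

**Example 2.** Fix an integer $\ell\ge1/\rho$ and a symmetric set $\Xi\subset\ell\mathbb Z^p$ with $O(N^d)$ points of norm at most $N$. Let $\mathcal M$ be the closed span of $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$, $\xi\in\Xi$. Since $Q_{2\rho}$ contains a period cell, truncating the Fourier series gives (2.1).

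**Example 3.** Let $d\ge2$, $p=d+1$ and $x=(t,y)$. The *wave model* consists of the continuous weak solutions of $\Box g=\partial_t^2g-\Delta_yg=0$.

To check (2.1), take a smooth cutoff $\chi$ that equals one on $Q_\rho$ and is supported in $Q_{2\rho}$. Commuting $\Box$ past $\chi$ repeatedly shows that $\Box^r(\chi g)$ involves only derivatives of $g$ of order at most $r$. Hence the Fourier coefficients $a_\xi$ of $\chi g$ on $C$, indexed by $\xi=(\xi_0,\xi')$, satisfy
$$\sum_\xi\big(|\xi|+\big|\xi_0^2-|\xi'|^2\big|\big)^{2r}|a_\xi|^2\le c\|g\|_{H^r(Q_{2\rho})}^2.$$
The number of $\xi$ for which the expression in parentheses is at most $N$ is bounded by $c\sum_{|\xi'|\le N}N/(1+|\xi'|)\le cN^d$. This proves (2.1).

We turn to the estimate. Put
$$\|g\|_{(k)}=\max_{|s|\le k}\|\partial^sg\|_\infty,\qquad \mathcal F=\{g\in\mathcal M:\|g\|_{(k)}\le1\},$$
where $|s|$ is the order of the derivative. The data are independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$.

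Lemma 1 below provides a kernel $K_N$ with bias $O(N^{-k})$ on $\mathcal F$ and squared norm $O(N^d)$. If the design density $f$ is known, we use
$$\tilde g(x)=\frac1n\sum_{i=1}^n\frac{K_N(X_i-x)}{f(X_i)}\,Y_i,\qquad N=(n/\log n)^{1/(2k+d)}. \tag{2.2}$$
If $f$ is unknown, we use $\hat g(x)=\sum_iw_i(x)Y_i$, where $w(x)\in\mathbb R^n$ is the minimizer of least norm of
$$\Lambda(x,w)=\sup_{g\in\mathcal F}\Big|\sum_iw_ig(X_i)-g(x)\Big|+|w|\sqrt{\log n}+\max_i|w_i|\log n. \tag{2.3}$$
Weights of this type go back to Sacks and Ylvisaker [17] and Donoho [6]. Both estimates are computed on a grid of mesh $1/n$ in $C_0$ and extended by taking the nearest grid point.

## 3 Results

We begin with the assumption on the regression function.

**Condition 1.** $g\in\mathcal F$, where $\mathcal M$ is a given model of dimension at most $d$.

The assumption on the design involves no smoothness.

**Condition 2.** $X$ takes values in $C$ and has a density $f$ with $c_0^{-1}\le f\le c_0$ on $C$.

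As usual for uniform rates, the errors must have light tails.

**Condition 3.** $E\big(\exp\{|Y-g(X)|/c_0\}\mid X\big)\le2$.

Define
$$d^*=\min\Big\{p,\ d+\frac{(d^2-4k^2)_+}{2k}\Big\}.$$
Thus $d^*=d$ when $2k\ge d$.

**Theorem 1.** *Uniformly over all distributions satisfying Conditions 1–3,*
$$\sup_{C_0}|\tilde g-g|=O_P\big((\log n/n)^{k/(2k+d)}\big),\qquad \sup_{C_0}|\hat g-g|=O_P\big((\log n/n)^{k/(2k+d^*)}\big).$$

The lower bounds use a much smaller family. Let $\mathcal P_\eta$ consist of the distributions with $g\in\mathcal F$, standard normal errors independent of $X$, and a continuous density on $C$ satisfying $|f-1|\le\eta$. Call $\epsilon_n$ a *lower rate at the origin* if, for every $\eta>0$,
$$\liminf_{n}\ \inf_T\ \sup_{P\in\mathcal P_\eta}P\big(|T-g(0)|\ge\epsilon_n\big)\ge\tfrac12,$$
where $T$ ranges over all estimates. Such a sequence also bounds the $L_\infty$ error from below.

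**Theorem 2.** *Suppose $2k<d<p$. There is a model of dimension at most $d$ on $\mathbb R^p$ for which $n^{-k/(2k+e)}$ is a lower rate at the origin for every $0<e<d^*$.*

The model in Theorem 2 is constructed for the purpose. The next result shows that the same threshold governs a classical model.

**Theorem 3.** *Consider the wave model with $d\ge2$ space variables.*

*(i) Even with the uniform design and normal errors, no estimate has $L_\infty(C_0)$ error $o_P\big((\log n/n)^{k/(2k+d)}\big)$ uniformly over $\mathcal F$.*

*(ii) If $2k<d$, then $n^{-k/(2k+e)}$ is a lower rate at the origin for every $0<e<d+\vartheta$, where*
$$\vartheta=\frac{d(d-1)-4k^2}{d(d-1)+4k}\in(0,1).$$

**Remarks**

1. For $d<p$, Theorems 1 and 2 show that Stone's uniform rate is achievable under an unknown design in all models of dimension at most $d$ if and only if $2k\ge d$. By Theorem 3, the same equivalence holds for the wave model alone. Other models can do better. For example, functions of $d$ given coordinates have Stone's rate for every $k$.

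2. The setting differs from that of Truong [22]. He allows a general distribution for the linear covariate and takes the supremum over the whole support, but assumes that the conditional mean of that covariate is smooth. We assume a joint density and work in the interior, with no smoothness condition on the design.

3. The loss does not occur in $L_2(C_0)$. By (2.1), the metric entropy of $\mathcal F$ in that norm is $O(\epsilon^{-d/k})$. The standard analysis of least squares over a net then gives the rate $n^{-k/(2k+d)}$ for all $k$.

4. For Lipschitz waves in three space variables, the exponent is $1/5$ with a known design and at most $5/26$ with an unknown one. For fixed $k$ we have $\vartheta\to1$ as $d\to\infty$, so nearly all of the dimension saved by the equation is lost.

5. When $2k<d$, we do not determine the exact exponent of the wave model. Theorems 1 and 2 agree up to a factor $n^{o(1)}$, which is also left open.

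## 4 Proofs

Fix a smooth even function $\varphi$ supported in $Q_\rho$, with integral one and vanishing moments of orders $1,\dots,k$. For $N\ge1$ put $\varphi_N(x)=N^p\varphi(Nx)$ and $g^N=\varphi_N*\varphi_N*g$. Let $C_1=C_0+Q_{8\rho}$. By Taylor's formula,
$$\sup_{C_1}|g^N-g|\le cN^{-k},\qquad g\in\mathcal F. \tag{4.1}$$

The first two lemmas concern a model of dimension at most $d$. The trace and autoconvolution arguments in Lemma 1 are adapted from work on shift invariant signals; see Ostrovsky et al. [14].

**Lemma 1.** *There are functions $L_N$ and $K_N$, supported in $Q_{4\rho}$ and $Q_{8\rho}$ respectively, such that for all $g\in\mathcal M$ and all $x$,*
$$\int L_N(z)g(x+z)\,dz=\varphi_N*g(x),\qquad \int K_N(z)g(x+z)\,dz=g^N(x).$$
*Moreover, $\|L_N\|_2^2+\|K_N\|_2^2+\|K_N\|_\infty\le cN^d$.*

**Proof.** Let $\Pi$ be the orthogonal projection of $L_2(Q_{3\rho})$ onto the closure of the restrictions of members of $\mathcal M$. Define $S:L_2(Q_{3\rho})\to L_2(Q_\rho)$ by $Sv=\varphi_N*\Pi v$. Its operator norm is at most $c$.

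For $g\in\mathcal M$, the function $\varphi_N*g$ is a smooth member of $\mathcal M$, and
$$\|\varphi_N*g\|_{H^d(Q_{2\rho})}\le cN^d\|g\|_{L_2(Q_{3\rho})}.$$
Apply (2.1) with $r=d$. For each $R\ge1$, the image of the unit ball under $S$ lies within $c(N/R)^d$ of a subspace of dimension at most $cR^d$. The $j$th singular value of $S$ is therefore at most $c\min(1,N^d/j)$. Consequently the kernel $S(x,\cdot)=\Pi\varphi_N(x-\cdot)$, extended by zero, satisfies $\iint S^2\le cN^d$.

Set
$$L_N(z)=(2\rho)^{-p}\int_{Q_\rho}S(y,y+z)\,dy.$$
Then $\|L_N\|_2^2\le cN^d$. The translate $g(x-y+\cdot)$ belongs to $\mathcal M$, so $\int S(y,y+z)g(x+z)\,dz=\varphi_N*g(x)$ for each $y\in Q_\rho$. This proves the first identity.

With $e_\xi(z)=e^{i\xi\cdot z}$, we have $\int L_Ne_\xi=(2\rho)^{-p}\langle Se_\xi,e_\xi\rangle$. Thus the Fourier transform of $L_N$ is bounded by $c$. The function $K_N=L_N*L_N$ satisfies the second identity, with $\|K_N\|_2\le c\|L_N\|_2$ and $\|K_N\|_\infty\le\|L_N\|_2^2$. $\square$

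**Lemma 2.** *Let $M=2^J$ and $\kappa_M=\sum_{j=0}^J2^{j(d-2k)}$. For $g$ in the span of $\mathcal F$ and $y\in C_1$,*
$$|g^M(y)|^2\le c\,\kappa_M\|g\|_{H^k(C)}^2.$$

**Proof.** Put $g_0=\varphi_1*g$ and $g_j=(\varphi_{2^j}-\varphi_{2^{j-1}})*g$ for $j\ge1$. These belong to $\mathcal M$, and
$$g^M=\varphi_1*g_0+\sum_{j=1}^J(\varphi_{2^j}+\varphi_{2^{j-1}})*g_j.$$
By Lemma 1, $|g^M(y)|\le c\sum_{j\le J}2^{jd/2}\|g_j\|_{L_2(C_2)}$, where $C_2=C_0+Q_{12\rho}$.

On $C_2$ the $g_j$ are unchanged if $g$ is multiplied by a smooth cutoff that is supported in $C$ and equals one on $C_0+Q_{13\rho}$. For $j\ge1$, the Fourier transform of $\varphi_{2^j}-\varphi_{2^{j-1}}$ is bounded by $c\min(1,|2^{-j}\xi|^{k+1})$. Plancherel's theorem therefore gives
$$\sum_j2^{2jk}\|g_j\|_{L_2(C_2)}^2\le c\|g\|_{H^k(C)}^2.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

The lower bounds use the method of two fuzzy hypotheses (Tsybakov [23]) in the following form.

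**Lemma 3.** *For each $n$ let $(f,g)$ be a random pair, where $f$ is a continuous density and $\|f-1\|_\infty\le\eta_n$ for constants $\eta_n\to0$. Suppose that $g\in\mathcal F$ and $g(0)\ge\epsilon_n$ with probability tending to one. Let $P_\pm$ be the marginal law of a sample with design density $f$, regression function $\pm g$ and standard normal errors. If the total variation distance between $P_+$ and $P_-$ tends to zero, then $\epsilon_n$ is a lower rate at the origin.*

**Proof.** Every estimate $T$ satisfies $P_+(T\le0)+P_-(T>0)\ge1-o(1)$. When $g(0)\ge\epsilon_n$, each of these events entails an error of at least $\epsilon_n$. Finally, $\mathcal F=-\mathcal F$. $\square$

Our random densities all have the form $f_\theta=q_\theta/Z(\theta)$, where $Z(\theta)=\int_Cq_\theta$. Starting from a finite measure $\pi_0$, we give $\theta$ the prior
$$\pi(d\theta)\propto Z(\theta)^n\pi_0(d\theta). \tag{4.2}$$
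The normalizing constants then cancel, and the conditional law of $\theta$ given $\mathbf X=(X_1,\dots,X_n)$ is
$$\pi(d\theta\mid\mathbf X)\propto\prod_{i=1}^nq_\theta(X_i)\,\pi_0(d\theta). \tag{4.3}$$

In both lower bounds we conceal a function $\delta\in\mathcal M$ that has a peak at the origin. It is split as $\delta=\delta_1+\delta_2$, with both parts continuous. For an integer $M\le n^c$ and a fixed $\tau>0$, we shall require
$$\|\delta\|_{(k)}\to0,\qquad M^k\delta(0)\to\infty,\qquad M^k\|\delta_1\|_\infty\le n^{-\tau},\qquad n\|\delta_2\|_2^2\to0. \tag{4.4}$$
The part $\delta_2$ is too small in $L_2$ to be detected. The part $\delta_1$ is widely spread and could be detected under a known design. We add a random member of the model with frequency of order $M$, and let the design slightly favor the points where it offsets $\delta_1$. This mechanism is the preferential sampling of Diggle, Menezes and Su [5]. Correlated perturbations of two nuisance functions also underlie the lower bounds in [15, 16].

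### 4.1 Proof of Theorem 1

Members of $\mathcal F$ are Lipschitz, so it suffices to consider the $O(n^p)$ grid points. Suppose $N^d\log n\le n$. For a grid point $x$ put $h=K_N(\cdot-x)/f$. Then $h$ is supported in $C_1$, and
$$|h|\le cN^d,\qquad Eh(X)^2\le cN^d,\qquad Eh(X)g(X)=g^N(x).$$
Bernstein's inequality and (4.1) show that the maximal error of (2.2) is $O_P\big(N^{-k}+\sqrt{N^d\log n/n}\big)$. This proves the first assertion.

For $\hat g$, apply Bernstein's inequality conditionally on $\mathbf X$. With probability tending to one,
$$\max_x|\hat g(x)-g(x)|\le c\max_x\min_w\Lambda(x,w).$$
Following an idea of Hirshberg and Wager [11], we bound the minimum by inserting the unknown weights $w_i=h(X_i)/n$.

Write $\mathbb P_n$ for the empirical mean. Bernstein's inequality gives $\mathbb P_nh^2\le cN^d$ at all grid points, with probability tending to one. The last two terms of (2.3) are then at most $c\sqrt{N^d\log n/n}$. The first term is at most $cN^{-k}+U$, where
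$$U=\sup_{g\in\mathcal F}|(\mathbb P_n-E)(hg)|.$$

Take a power of two $M\asymp n^{1/d}$. Let $(e_l)$ be an orthonormal basis of the span of $\mathcal F$ in $H^k(C)$, chosen from that span. Lemma 2 says that $\sum_le_l^M(y)^2\le c\kappa_M$ on $C_1$. Replacing $g$ by $g^M$ and using (4.1), we obtain
$$EU\le c\Big(\frac1n\sum_lE\big[h(X)^2e_l^M(X)^2\big]\Big)^{1/2}+cM^{-k}E|h(X)|\le cN^{d/2}\Big(\sqrt{\kappa_M/n}+n^{-k/d}\Big).$$
Here $\kappa_M\le c\log n$ if $2k\ge d$, and $\kappa_M\le cn^{1-2k/d}$ otherwise.

Talagrand's inequality (see Bousquet [2]) states that, for a separable class of functions bounded by $b$ with second moments at most $v$,
$$U\le c\big(EU+\sqrt{vt/n}+bt/n\big)$$
with probability at least $1-e^{-t}$. Take $b=v=cN^d$ and $t=(p+1)\log n$. With probability tending to one,
$$\max_x\min_w\Lambda(x,w)\le cN^{-k}+cN^{d/2}\Big(\sqrt{\log n/n}+n^{-k/d}\Big).$$
If $2k\ge d$, choose $N=(n/\log n)^{1/(2k+d)}$. If $2k<d$, choose $N=n^{1/(d+d^2/(2k))}$. In both cases the bound is $cN^{-k}$, which accounts for the second entry in the definition of $d^*$.

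For the first entry, insert instead the local polynomial weights of degree $k-1$ with uniform kernel and bandwidth $a=(\log n/n)^{1/(2k+p)}$. They vanish outside $x+Q_a$ and reproduce polynomials of degree less than $k$. Bernstein's inequality for the entries of the local Gram matrix shows, as in Stone [19], that $\sum|w_i|\le c$ and $\max|w_i|\le c/(na^p)$ at all grid points, with probability tending to one. Hence $\Lambda(x,w)\le ca^k$. $\square$

### 4.2 Proof of Theorem 2

Identify $C$ with the torus $\mathbb R^p/\mathbb Z^p$, and fix an integer $\ell\ge1/\rho$. The model is of the type in Example 2, with two families of frequencies.

The first family supplies the peaks. For $N=2,4,8,\dots$, draw $N^d$ vectors $\xi_l$ independently and uniformly from $\ell\{N,\dots,2N-1\}^p$. Put
$$\psi_N(x)=N^{-d}\sum_l\cos(2\pi\xi_l\cdot x),\qquad \bar\psi_N=E\psi_N.$$
Then $\psi_N(0)=1$, $\|\psi_N\|_{(k)}\le cN^k$ and $\|\bar\psi_N\|_2^2\le N^{-p}$. Both functions have Lipschitz constant at most $cN$. By Hoeffding's inequality on a grid of mesh $N^{-d-1}$, we can fix realizations with
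$$\|\psi_N-\bar\psi_N\|_\infty\le cN^{-d/2}\sqrt{\log N}. \tag{4.5}$$

The second family supplies the functions that conceal the peaks. For $b=1,2,\dots$, define a map onto the $d$-dimensional torus by
$$T_bx=\ell\Big(x_1,\dots,x_{d-1},\ \sum_{j=0}^{p-d}2^{bj}x_{d+j}\Big),$$
and take all frequencies $T_b^\top\xi$ with $\xi\in\mathbb Z^d$. Those with $\xi_d=0$ do not depend on $b$. Since $p>d$, at most $c2^{-b}R^d$ of the others have norm at most $R$.

Let $\Xi$ consist of both families and their negatives. It has $O(R^d)$ points of norm at most $R$, so it defines a model $\mathcal M$ of dimension at most $d$. This model contains every smooth function of $T_bx$.

**Lemma 4.** *In this model, suppose that (4.4) holds, that $M^d\ge n^{1+\tau}$, and that $n^2M^{-p-2k}\to0$. Then $\delta(0)/2$ is a lower rate at the origin.*

**Proof.** Fix an integer $J>1+1/\tau$, and put $B=pJ^2$ and $A=(\log n)^2$.

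*Step 1: the prior.* Let $(\omega_j)$ be a smooth nonnegative partition of unity on the $d$-dimensional torus, indexed by the grid of mesh $1/M$. Choose it so that $\omega_j$ vanishes at sup-distance $1/M$ or more from $j$, and $|\partial^s\omega_j|\le cM^{|s|}$ for $|s|\le k$. Under $\pi_0$, let the variables $\theta_{bj}$, $b\le B$, be independent with density $e^{-|t|}/2$. Set
$$G_b(x)=\sum_j\theta_{bj}\,\omega_j(T_bx).$$
The density $\lambda_{b,x}(t)$ of $G_b(x)$ under $\pi_0$ is positive, even in $t$, and continuous in $(x,t)$. At each $x$ some weight is at least $2^{-d}$. It follows that $\log\lambda_{b,x}$ has Lipschitz constant at most $2^d$.

Let $[t]$ denote $t$ truncated to the interval $[-2/A,2/A]$. Put $a_b=M^{-k}A^{-2(B+1-b)}$ for $0\le b\le B$, and define
$$v_0=\delta_1/a_0,\qquad v_b=G_b+[v_{b-1}/A^2],$$
$$q_\theta(x)=\prod_{b=1}^B\frac{\lambda_{b,x}(v_b(x))}{\lambda_{b,x}(G_b(x))},\qquad g=\delta_2+a_Bv_B.$$
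Use the prior (4.2). Since $|\log q_\theta|\le2^{d+1}B/A$, we have $f_\theta\to1$ uniformly in $x$ and $\theta$.

Let $\mathcal E$ be the event that all $|\theta_{bj}|\le A$. For large $n$, (4.4) gives $|v_0|\le1$. On $\mathcal E$ we have $|v_b|\le2A$ for all $b$, so no truncation occurs, and
$$g=\delta+\sum_{b=1}^Ba_bG_b,\qquad |a_Bv_B|\le M^{-k}.$$
The sum $\sum_b a_bG_b$ has norm $\|\cdot\|_{(k)}$ of order $1/A$ and supremum of order $M^{-k}/A$. Hence $g\in\mathcal F$ and $g(0)\ge\delta(0)/2$ on $\mathcal E$.

*Step 2: a graph on the sample.* Join $i\ne i'$ by an edge of color $b\le B$ if $T_bX_i$ and $T_bX_{i'}$ are within sup-distance $2/M$. Given $\theta$, the $X_i$ are independent with density at most 2. A connected component with at least $J$ points contains a tree on $J$ points, and the probability that such a tree exists is at most
$$cn^JM^{-d(J-1)}\le cn^{1-\tau(J-1)}\to0.$$
We may therefore assume that every component has fewer than $J$ points.

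Call a component *bad* if it contains edges of all $B$ colors. A bad component contains a pair joined in at least $p-d+1$ colors. For any $p-d+1$ distinct colors, the distinct rows of the corresponding maps $T_b$ form a nonsingular $p\times p$ integer matrix, by Vandermonde's formula. Such a matrix preserves the uniform distribution on the torus. A given pair is thus joined in that many colors with probability at most $cM^{-p}$. Consequently,
$$\#\{i:\ i\text{ lies in a bad component}\}=O_P(n^2M^{-p}). \tag{4.6}$$

*Step 3: the conditional law.* Each $\theta_{bj}$ affects the points of at most one component. So (4.3) is a product over components, and the unused variables keep their law under $\pi_0$. Each component contributes fewer than $J$ factors $q_\theta(X_i)$. For large $n$, the conditional density of each $\theta_{bj}$ is therefore at most twice its density under $\pi_0$. This gives
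$$P(\mathcal E^c\mid\mathbf X)\le2BM^de^{-A}\to0.$$
In particular, $\pi(\mathcal E)\to1$.

Now let $I$ be a component with no edge of some color $b$. Write $\mathbf G_l$ and $\mathbf v_l$ for the vectors of values of $G_l$ and $v_l$ at the points of $I$. Under $\pi_0$ the $\mathbf G_l$ are independent and symmetric. Moreover, $\mathbf G_b$ has density $\prod_{i\in I}\lambda_{b,X_i}$, because its entries involve disjoint sets of variables. In (4.3), this density cancels the denominators of the factors with index $b$.

Substitute $\mathbf v_b$ for $\mathbf G_b$. This is a translation by a function of $\mathbf G_1,\dots,\mathbf G_{b-1}$. After the substitution, the factors with index below $b$ involve only $\mathbf G_1,\dots,\mathbf G_{b-1}$. The remaining factors involve only $(\mathbf v_b,\mathbf G_{b+1},\dots,\mathbf G_B)$.

A simultaneous change of sign of these last vectors leaves the conditional law unchanged, since truncation is odd and each $\lambda_{l,x}$ is even. It also changes the sign of $\mathbf v_B$. Hence $\mathbf v_B$ is symmetric given $\mathbf X$ on every component that is not bad.

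*Step 4: comparison of the two laws.* Let $V=(a_Bv_B(X_i))_{i\le n}$. Let $V'$ equal $-V$ on bad components and $V$ elsewhere. By Step 3, $V'$ and $-V$ have the same conditional law. Given $\mathbf X$, the response vector is thus a standard normal vector plus $\delta_2(\mathbf X)+V$ under $P_+$, and plus $-\delta_2(\mathbf X)+V'$ under $P_-$. The total variation distance is at most
$$o(1)+E\min\big\{1,\ |\delta_2(\mathbf X)|+|V-V'|\big\}.$$
We have $E|\delta_2(\mathbf X)|^2\le2n\|\delta_2\|_2^2\to0$. By (4.6), $|V-V'|^2=O_P(n^2M^{-p-2k})$, which tends to zero in probability. Lemma 3 now applies. $\square$

To finish the proof of Theorem 2, choose $e<e'<d^*$ and a power of two $N\asymp n^{1/(2k+e')}$. Since $2k<d$ and $2k+e'<d+d^2/(2k)$, there is a $\gamma$ with
$$\max\Big\{2,\frac{2k+e'}d\Big\}<\gamma<1+\frac d{2k}.$$
Put
$$M=\lceil N^\gamma\rceil,\qquad \delta=\frac{\psi_N}{N^k\log N},\qquad \delta_2=\frac{\bar\psi_N}{N^k\log N}.$$
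The first two requirements of (4.4) are immediate. By (4.5), $M^k\|\delta_1\|_\infty\le cN^{k\gamma-k-d/2}$, a negative power of $N$. Also,
$$n\|\delta_2\|_2^2\le cN^{e'-p},\qquad nM^{-d}\le cN^{2k+e'-\gamma d},\qquad n^2M^{-p-2k}\le cN^{2(2k+e')-\gamma(2k+p)},$$
and all three exponents are negative. Lemma 4 applies for small $\tau$. Finally, $\delta(0)/2\ge n^{-k/(2k+e)}$ for large $n$. $\square$

### 4.3 Proof of Theorem 3

For waves we replace the local perturbations of Lemma 4 by sums of plane waves. The conditional law no longer splits into small components, and we control it by log-concavity.

**Lemma 5.** *In the wave model, suppose that (4.4) holds, that $m=M^d$ satisfies $n\le m\le n^2$, and that $n^2\|\delta_1\|_2^2/m\to0$. Then $\delta(0)/2$ is a lower rate at the origin.*

**Proof.** *Step 1: the prior.* Let $\Phi(t,y)\in\mathbb R^{2m}$ have coordinates
$$m^{-1/2}\cos2\pi(|\xi|t+\xi\cdot y),\qquad m^{-1/2}\sin2\pi(|\xi|t+\xi\cdot y),\qquad \xi\in\{1,\dots,M\}^d.$$
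They belong to the model, and
$$|\Phi(x)|=1,\qquad \int_C\Phi\Phi^\top=\frac{I}{2m}. \tag{4.7}$$
Put $G_\theta=\theta\cdot\Phi$ and $\|\theta\|_*=\max_{|s|\le k}M^{-|s|}\|\partial^sG_\theta\|_\infty$. Then
$$|\theta|/\sqrt{2m}\le\|\theta\|_*\le c|\theta|.$$
Let $A=\log n$, $\Theta=\{\|\theta\|_*\le A\}$, $a=M^{-k}/(2A)$ and $u=\delta_1/a$. For $\theta\in\Theta$ define
$$g=\delta+aG_\theta,\qquad q_\theta=\exp(-uG_\theta).$$
By (4.4), for large $n$ we have $g\in\mathcal F$ and $g(0)\ge\delta(0)/2$. Also $A\|u\|_\infty\to0$, so $f_\theta\to1$ uniformly.

Use the prior (4.2) with
$$\pi_0(d\theta)=1_\Theta(\theta)\exp(\mu\cdot\theta-|\theta|^2/2)\,d\theta.$$
Choose $\mu$ to minimize $\int Z^n\,d\pi_0$. The minimum exists because the origin is interior to $\Theta$. Differentiating in $\mu$ shows that $E_\pi\theta=0$.

*Step 2: concentration.* By (4.7) and Bessel's inequality, on $\Theta$ we have
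$$|\nabla\log Z|=\Big|\int u\Phi f_\theta\Big|\le\frac{c\|u\|_2}{\sqrt m},\qquad n\nabla^2\log Z\preceq n\int u^2\Phi\Phi^\top f_\theta\preceq\tfrac12I.$$
Thus $\pi$ has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I/2$. By the Brascamp–Lieb inequality [3], any such law has covariance at most $2I$. This applies to every exponential tilt of $\pi$, so $E_\pi e^{z\cdot\theta}\le e^{|z|^2}$ for all $z$.

Each $M^{-|s|}\partial^sG_\theta(x)$ is a linear form in $\theta$ of norm at most $c$. For $\theta\in\Theta$, its Lipschitz constant in $x$ is at most $n^c$. A union bound over a grid of polynomial size gives
$$\pi(\|\theta\|_*>A/2)\le n^ce^{-A^2/c}, \tag{4.8}$$
which is smaller than every power of $1/n$.

Next we bound $\mu$. The function $\chi(\theta)=\min\{1,(2-2\|\theta\|_*/A)_+\}$ has Lipschitz constant at most $c$, equals one on $\Theta/2$, and vanishes on the boundary of $\Theta$. Integration by parts gives
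$$E_\pi\big[\nabla\chi+\chi\,(\mu-\theta+n\nabla\log Z)\big]=0.$$
By (4.8) and $E_\pi\theta=0$, the vectors $E_\pi\nabla\chi$ and $E_\pi(\chi\theta)$ tend to zero in norm, and $E_\pi\chi\to1$. Therefore
$$|\mu|\le cn\|u\|_2/\sqrt m+1. \tag{4.9}$$

*Step 3: the conditional law.* By (4.3), the law of $\theta$ given $\mathbf X$ is the normal law $\nu=N(\mu_{\mathbf X},I)$ conditioned on $\Theta$, where
$$\mu_{\mathbf X}=\mu-\sum_iu(X_i)\Phi(X_i).$$
We show that the conditioning is negligible. Normal measures are log-concave, so $F(t)=\log\nu(t\Theta)$ is concave for $t>0$. By (4.8) and Markov's inequality, $F(1)-F(1/2)\le n^{-3}$ with probability tending to one. Concavity then gives $F(n^2)\le F(1)+2/n$.

On the other hand, $E_\nu\|\theta\|_*\le c(|\mu_{\mathbf X}|+\sqrt m)\le cn$, so $F(n^2)\to0$. Hence $\nu(\Theta)\to1$ in probability. Replacing the conditional law by $\nu$ changes $P_\pm$ by $o(1)$ in total variation.

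*Step 4: comparison of the two laws.* After this replacement, the response vector given $\mathbf X$ is normal. Its covariance is the same under both signs and is at least $I$. Its mean is $\pm z$, where
$$z_i=\delta(X_i)+a\,\Phi(X_i)\cdot\mu_{\mathbf X}=\delta_2(X_i)+\Phi(X_i)\cdot\Big(a\mu-\sum_{j\ne i}\delta_1(X_j)\Phi(X_j)\Big).$$
The term $j=i$ has cancelled $\delta_1(X_i)$, because $|\Phi|=1$. The total variation distance between $P_+$ and $P_-$ is thus at most $E|z|+o(1)$.

To bound this expectation, return to the original joint law. Given $\theta$, the $X_i$ are independent with density at most 2. By (4.7), $E(\Phi(X_i)\cdot w)^2\le|w|^2/m$ for fixed $w$, and
$$E\Big|\sum_{j\ne i}\delta_1(X_j)\Phi(X_j)\Big|^2\le c\Big(n+\frac{n^2}m\Big)\|\delta_1\|_2^2.$$
Together with (4.9) and $m\ge n$, this yields
$$E|z|^2\le c\Big(n\|\delta_2\|_2^2+\frac{n^2}m\|\delta_1\|_2^2+a^2\Big)\to0.$$
Lemma 3 completes the proof. $\square$

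It remains to construct a wave that focuses at the origin. Let $\zeta$ be smooth, with integral one and compact support in $\mathbb R^d\setminus\{0\}$. Put
$$\psi_N(t,y)=\int\cos\big(N(|\xi|t+\xi\cdot y)\big)\,\zeta(\xi)\,d\xi.$$
This function belongs to the model, with $\psi_N(0)=1$ and $\|\psi_N\|_{(k)}\le cN^k$. For all $t$,
$$\int_{\mathbb R^d}\psi_N(t,y)^2\,dy\le cN^{-d},\qquad \sup_y|\psi_N(t,y)|\le c(1+N|t|)^{-(d-1)/2}. \tag{4.10}$$
The first bound follows from Plancherel's theorem. The second is the classical decay estimate for the Fourier transform of a smooth measure on the cone (Stein [18, Chapter VIII]).

For (i), let $N=(n/\log n)^{1/(2k+d)}$. Choose points $(0,y_j)\in C_0$ at mutual distances at least $N^{-1/2}$, their number being of order $N^{d/2}$. For small $c_1>0$, the functions $c_1N^{-k}\psi_N(t,y-y_j)$ lie in $\mathcal F$. Since $\psi_1(0,y)\to0$ as $|y|\to\infty$, they are at least $c_1N^{-k}/2$ apart in $L_\infty(C_0)$ for large $n$. By (4.10), the Kullback–Leibler divergences between the corresponding samples are at most $cc_1^2\log n$. Fano's lemma proves (i) when $c_1$ is small enough.

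For (ii), note that $\vartheta>0$, because the integers $2k<d$ satisfy $4k^2\le(d-1)^2<d(d-1)$. Choose $(e-d)_+<\alpha<\alpha'<\vartheta$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$N=n^{1/(2k+d+\alpha)},\qquad M=\big\lceil N^{(2k+d+2\alpha')/d}\big\rceil,\qquad \delta=\frac{\psi_N}{N^k\log N},\qquad \delta_2=\chi_0(N^{\alpha'}t)\,\delta.$$
The first two requirements of (4.4) hold, and $n\le m\le n^2$ for large $n$. The first bound in (4.10) gives
$$n\|\delta_2\|_2^2\le cN^{\alpha-\alpha'}\to0,\qquad n^2\|\delta_1\|_2^2/m\le cN^{2(\alpha-\alpha')}\to0.$$
Since $\delta_1$ vanishes for $|t|\le N^{-\alpha'}$, the second bound gives $M^k\|\delta_1\|_\infty\le cN^\sigma$, where
$$\sigma=\frac{k(2k+2\alpha')}d-\frac{(1-\alpha')(d-1)}2=(\alpha'-\vartheta)\,\frac{d(d-1)+4k}{2d}<0.$$
Lemma 5 therefore applies. Since $e<d+\alpha$, we have $\delta(0)/2\ge n^{-k/(2k+e)}$ for large $n$. $\square$
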